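# THE BEST DICTIONARIES FOR AVERAGE CASE THRESHOLDING: A LOWER BOUND, AND A PHASE TRANSITION AT MODERATE REDUNDANCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how reliable Thresholding can be made by the choice of a real $d\times m$ dictionary with unit-norm atoms, when the signal has $s$ Gaussian coefficients on a uniformly random support. For $m\ge 2d$, $s\le d/2$ and $s\to\infty$, we prove that every dictionary fails with probability at least $(1-o(1))(1-e^{-\tau})$, where
$$\tau^2=\tfrac2\pi\, s^3\big(\tfrac1d-\tfrac1m\big)\min\{2\ln m,\ 4\kappa\ln s\}$$
and $\kappa\approx1.774$ is explicit. The bound is attained, constant included, when $m/d$ is an integer not exceeding $\sqrt{d/s}$. In that range there are two phases. For $m\le s^{2\kappa}$, sufficiently incoherent tight frames are optimal. For larger $m$, the optimum is reached by much more coherent block diagonal dictionaries, which can beat dictionaries of asymptotically minimal average coherence by an unbounded factor.

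*Index Terms*: Sparse representation, Thresholding, average coherence, Welch bound, dictionary design

## 1. INTRODUCTION

Consider a signal that combines few columns (atoms) of a redundant $d\times m$ dictionary:
$$y=\Phi x,\qquad \|x\|_0=s. \tag{1}$$
Thresholding estimates the support of $x$ by the $s$ atoms most correlated with $y$. Golbabaee and Vandergheynst [1] analyzed it for a random support $\Lambda$ and Gaussian coefficients. They bounded its failure probability through the *average coherence*
$$\rho^2(s)=\mathbb E_\Lambda\max_{j\notin\Lambda}\sum_{i\in\Lambda}\langle\varphi_j,\varphi_i\rangle^2 . \tag{2}$$
For dictionaries with $\rho^2(s)$ of order $s/d$, they obtained the sufficient condition
$$s^3\lesssim d/\ln m. \tag{3}$$

Could a well designed dictionary go beyond (3)? And is minimizing (2) the right way to design one? The main contribution of this paper is a lower bound for all dictionaries with $m\ge2d$, together with matching constructions when $m/d$ is an integer at most $\sqrt{d/s}$. For $2d\le m\le d^{O(1)}$ and $s\to\infty$, the best failure probability has order
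$$\min\Big\{1,\sqrt{s^3\ln s/d}\Big\}.$$
Thus (3) is necessary up to constants for such sizes. However, the logarithm in the failure probability is $\ln s$ rather than $\ln m$, and minimizing (2) does not in general achieve it.

Section 2 fixes the model and Section 3 reviews related work. Section 4 states and proves the lower bound. Section 5 constructs optimal dictionaries and revisits an example of [1]. Section 6 concludes.

## 2. SIGNAL MODEL AND RECOVERY ALGORITHM

The atoms $\varphi_1,\dots,\varphi_m$ are unit vectors of $\mathbb R^d$. As in [1],
$$y=\sum_{r=1}^s x_r\varphi_{i_r},$$
where $\Lambda=\{i_1,\dots,i_s\}$ is drawn uniformly without replacement and the $x_r$ are independent standard Gaussians. Put
$$R=\frac md,\qquad \omega^2=\frac1d-\frac1m,\qquad H=(h_{ji})=\Phi^*\Phi-I .$$
Let $\mu_i=\max_j|h_{ji}|$, and let $\mu=\max_i\mu_i$ be the coherence. The interference on atom $j$ and its maxima are
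$$Z_j=\sum_r h_{ji_r}x_r,\qquad M=\max_{j\notin\Lambda}|Z_j|,\qquad M^*=\max_j|Z_j| .$$
Thresholding fails with probability
$$P_f=P\big(\min_r|x_r+Z_{i_r}|\le M\big).$$
Ties count as failures, since they leave the support undetermined. We write $P_f^{\rm opt}$ for the infimum of $P_f$ over all $d\times m$ dictionaries.

All statements concern arbitrary sequences of parameters and dictionaries with $s\to\infty$, so we may pass to subsequences in proofs. "Whp" means with probability tending to one. The symbol $\mathbb E_i$ is the average over $i\in\{1,\dots,m\}$. For $a\in\mathbb R^m$ we use the scaled norm $\|a\|^2=s\,\mathbb E_ia_i^2$. Finally, $h_j$ is the $j$-th row of $H$ and $Q$ is the Gaussian tail function.

## 3. PRIOR ART

Average case guarantees for Thresholding were given for random signs in [2], for several channels in [3], and for the present model in [1]. Later sufficient conditions cover Gaussian matrices [4] and deterministic frames [5], where "average coherence" names a different quantity. The converse results closest to ours concern Gaussian designs [6], or additive noise whose maxima are assumed to concentrate [7]. They do not optimize over the dictionary.

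The known obstruction for all dictionaries is the Welch bound [8], $\|H\|_F^2\ge m^2\omega^2$. It extends to spectral moments of random subdictionaries [9], and it forces a mean square interference of order $s/d$ on sparse inputs [10]. Thresholding is governed by the *largest* interference, whose logarithmic factor these bounds do not capture. To our knowledge, neither this factor nor its constant has been determined over all dictionaries.

We borrow three ideas. The lower bound is a soft covering argument [11], and moments of order $1+\eta$ are a known tool there [12]. The saving produced by blocks is the mechanism of the generalized random energy model [13]. The blocks themselves adapt the construction of unbiased bases from nets in [14]. We also use Gaussian concentration and Sudakov's minoration [15], the theorems of Anderson [16] and Prékopa [17], and Hoeffding's result that sampling with replacement increases the exponential moments of a sum [18].

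## 4. MAIN RESULTS

We first introduce the constant that governs the problem.

**Definition 1.** *For a standard Gaussian $x$, let $F(a)=\mathbb Ee^{a|x|}=2e^{a^2/2}Q(-a)$. Put*
$$\kappa=\min_{a>0}\frac{F(a)-1}{a^2},\qquad \ell=\min\{2\ln m,\,4\kappa\ln s\},\qquad t_*=\omega\sqrt{s\ell},$$
*and $\Pi(t)=1-\exp(-\sqrt{2/\pi}\,st)$.*

The minimized ratio is strictly convex, as its series expansion shows. Its minimizer $u$ satisfies
$$F(u)-1=\kappa u^2,\qquad F'(u)=2\kappa u. \tag{4}$$
Here $F'(a)=aF(a)+\sqrt{2/\pi}$. The function $aF'(a)-2(F(a)-1)$ is approximately $-0.0035$ at $0.99$ and $0.0045$ at $0.993$. Hence $0.99<u<0.993$. Also $\kappa\le F(1)-1<1.775$, and numerically $\kappa\approx1.7742$.

**Theorem 2.** *If $m\ge2d$, $s\le d/2$ and $s\to\infty$, then every dictionary satisfies*
$$P_f\ge(1-o(1))\,\Pi(t_*).$$

The core of the proof is that $M\ge(1-o(1))t_*$ whp. We bias the signal towards a randomly chosen atom and show that the bias is undetectable. Two lemmas prepare this step.

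**Lemma 3.** *Suppose $s^2/m\to0$ and $P(M\le t)\ge2c$, where $c>0$ is fixed and $t>0$ may vary. There are a constant $K=K(c)$ and a set $V$ of $(1-o(1))m$ indices such that, for large $s$,*
$$\mu_j\le Kt/\sqrt{\ln s},\qquad \|h_j\|\le Kt\qquad(j\in V).$$
*For each fixed $\delta>0$, the rows $h_j$, $j\in V$, are covered by a bounded number of balls of radius $\delta t$ centered at such rows.*

*Proof.* Call $\Lambda$ good if $P(M\le t\mid\Lambda)\ge c$. Good supports have probability at least $c$. Given a good support, each $Z_j$ with $j\notin\Lambda$ has standard deviation at most $t/c$. Gaussian concentration then gives $\mathbb E(M\mid\Lambda)\le K_0t$ with $K_0=K_0(c)$. Set $K=3\max\{K_0,1/c\}$ and $V=\{i:\mu_i\le Kt/\sqrt{\ln s}\}$.

Suppose that a fixed fraction of the indices lies outside $V$. Whp a fixed fraction of $\Lambda$ does too. For each such $i_r$, the value $\mu_{i_r}$ is attained at some row, and whp none of these rows belongs to $\Lambda$. Fix a good support with both properties. Condition on all the $|x_r|$, select the largest one with $i_r\notin V$, and average over the other signs. Jensen's inequality gives
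$$\mathbb E(M\mid\Lambda)\ge\frac{Kt}{\sqrt{\ln s}}\,\mathbb E\max_{r:\,i_r\notin V}|x_r|\ge Kt,$$
a contradiction. So $|V|=(1-o(1))m$.

Now let $a$ be a row indexed by $V$, or a difference of two such rows, with $\|a\|\ge\delta t$. Its entries are $o(t)$, so Chebyshev's inequality gives $\sum_ra_{i_r}^2\ge\|a\|^2/4$ whp. Any fixed number of rows avoids $\Lambda$ whp. Thus $\|h_j\|>Kt$ would contradict the bound $t/c$ above. Likewise, a fixed number $N$ of rows at mutual distances at least $\delta t$ gives $K_0t\ge c_0\delta t\sqrt{\ln N}$ by Sudakov's minoration, with $c_0$ absolute. This bounds $N$. ∎

The bias will be one of two *tilts*, each given by an odd function $\xi$ and an even function $\chi$:
$$\xi_1(x)=x,\qquad \chi_1(\theta)=\begin{cases}1+\theta^2/4,&|\theta|\le2,\\ |\theta|,&|\theta|>2,\end{cases}$$
$$\xi_2(x)=\operatorname{sgn}(x)\,e^{u|x|}/F'(u),\qquad \chi_2(\theta)=\max\{1,|\theta|\}.$$
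Both satisfy
$$\mathbb E\,x\xi(x)=1,\qquad \max\{1,|\theta|\}\le\chi(\theta)\le1+\min\{|\theta|,\theta^2\}. \tag{5}$$
With $\psi(f)=f\ln f-f+1$, define the *even cost* and the *total cost* of a tilt by
$$\mathcal E(z)=\mathbb E_x\,\psi\big(\chi(z\xi)\big),\qquad \mathcal T(z)=\mathbb E_x\,\psi\big(\chi(z\xi)+z\xi\big).$$

**Lemma 4.** *For every $z\in\mathbb R^m$, at least one of the two tilts satisfies both*
$$\mathbb E_i\,\mathcal E(z_i)\le\frac{\mathbb E_iz_i^2}{4\kappa}\qquad\text{and}\qquad \mathbb E_i\,\mathcal T(z_i)\le\frac{\mathbb E_iz_i^2}{2}. \tag{6}$$

*Proof.* The costs are even functions. We prove four bounds for a scalar $z>0$:
$$\mathcal T_1(z)\le z^2/2,\qquad \mathcal E_2(z)\le z^2/(4\kappa), \tag{7}$$
$$4\kappa\,\mathcal E_1(z)/z^2\le\min\{0.58z,\ 1.16\},\qquad 2\,\mathcal T_2(z)/z^2\le\min\{1.6,\ 1.2/\sqrt z\}. \tag{8}$$
These suffice. The first minimum in (8) plus $1.1$ times the second is below $2.1$. Indeed, by monotonicity and convexity it is enough to check $z=9/16$ and $z=2$. Hence
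$$4\kappa\,\mathbb E_i\mathcal E_1(z_i)+2.2\,\mathbb E_i\mathcal T_2(z_i)\le2.1\,\mathbb E_iz_i^2 .$$
So one of the tilts also satisfies the inequality in (6) that (7) does not provide.

Write $\Psi(\theta)=\frac12[\psi(\chi(\theta)+\theta)+\psi(\chi(\theta)-\theta)]$, so that $\mathcal T(z)=\mathbb E\Psi(|z\xi|)$. Wherever $\chi(\theta)=\theta$, we have $\Psi(\theta)=\theta\ln2\theta-\theta+1$.

*Bound on $\mathcal T_1$.* On $[0,2)$ we have $\Psi''=1+\frac12\ln(1-\theta^2/4)\le1$. Beyond $2$ we have $\Psi'=\ln2\theta\le\theta$. So $\Psi\le\theta^2/2$.

*Bound on $\mathcal E_2$.* Put $r=z/(2\kappa u)$ and $\Theta(r)=\mathbb E\psi(\max\{1,re^{u|x|}\})$. We need $D(r)=\kappa u^2r^2-\Theta(r)\ge0$. Both $D$ and $D'$ vanish at $0$ and, by (4), at $1$. For $r\ge1$ we have $\Theta''=F(u)/r\le2\kappa u^2$, because $F(u)\ge2$. For $r=e^{-ua}$ with $a\ge0$,
$$\Theta''(r)=2e^{u^2/2}e^{ua}Q(a-u),$$
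which is log-concave in $a$ and tends to zero as $a\to\infty$. So $D$ is convex, then concave, then convex, with $0$ in the first piece and $1$ in the last. It is nonnegative on these two pieces, and therefore on the middle one.

*Bound on $\mathcal E_1$.* The ratio $\psi(1+a)/a^{3/2}$ increases on $(0,1]$, because $a\ln(1+a)-\frac32\psi(1+a)$ vanishes at $0$ and has a nonnegative derivative there. So for $p=2,3$ the maximum of $\psi(\chi_1(\theta))/\theta^p$ lies in $\theta\ge2$. It occurs at the unique root $\theta_p>1$ of $p(\theta-1)=(p-1)\theta\ln\theta$, and equals $\ln\theta_p/(p\theta_p^{p-1})$. Since $\theta_2>4.9$ and $\theta_3>2.39$,
$$\psi(\chi_1(\theta))\le\min\{0.163\,\theta^2,\ 0.051\,\theta^3\}.$$
Now use $4\kappa<7.1$ and $\mathbb E|x|^3<1.596$.

*Bound on $\mathcal T_2$.* On $[0,1]$,
$$\Psi(\theta)=\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)}\le\theta^2\ln2 .$$
At a critical point in $(1,\infty)$, the ratio $\Psi/\theta^{3/2}$ equals $\frac23\ln(2\theta)/\sqrt\theta\le4\sqrt2/(3e)$. Thus $\Psi\le0.694\min\{\theta^2,\theta^{3/2}\}$ everywhere. Finally, $F'(0.99)>3.509$, $F(1.986)<14.04$ and $F(1.49)<5.66$ give
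$$\mathbb E\xi_2^2<1.15,\qquad \mathbb E|\xi_2|^{3/2}<0.862,$$
which yields (8). ∎

**Proposition 5.** *If $m\ge3d/2$ and $s^3\le d$, then for every fixed $\varepsilon>0$ and every dictionary, $M\ge(1-\varepsilon)t_*$ whp.*

*Proof.* Suppose instead that $P(M\le(1-5\varepsilon)t_*)\ge2c$ along a subsequence, for some fixed $0<\varepsilon<1/5$ and $c>0$. Apply Lemma 3 with $t=t_*$. The rows in $V$ have entries at most
$$\nu=Kt_*/\sqrt{\ln s}=O(1/s).$$
Fix $\delta\in(0,1)$, to be chosen in terms of $c$ and $\varepsilon$ only. Constants $C$ may depend on $c,\varepsilon,\delta$.

*Step 1: truncating the spectrum.* Let $G=\Phi^*\Phi$ and $g=\min(G,2R)-I$, where the minimum acts on eigenvalues. Checking each eigenvalue gives
$$g^2\preceq gH\preceq I+2RG. \tag{9}$$
An eigenvalue $\lambda$ of $G$ contributes at least $2(R-1)(\lambda-1)-(R-1)^2$ to $\operatorname{tr}(gH)$. Apply this to the $d$ largest eigenvalues, whose sum is $m$. The other $m-d$ are zero and contribute $1$ each. We obtain $\operatorname{tr}(gH)\ge m(R-1)$.

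The diagonal entries $a_j=(gH)_{jj}$ are at most $1+2R\le8(R-1)$. So at least $\varepsilon m/8$ of them satisfy $a_j\ge(1-\varepsilon)(R-1)$. For these $j$, define
$$z_{ji}=g_{ji}\sqrt{mv/a_j},\qquad v=(1-\varepsilon)\ell/s .$$
By Lemmas 3 and 4, there is a set $J\subset V$ of $n\ge m/C$ such indices with two further properties. All of them satisfy $\|h_j-h_{j_0}\|\le\delta t_*$ for one $j_0\in V$, and one tilt satisfies (6) for all the rows $z_j$.

For $j\in J$ and every column $b$, (9) gives
$$\mathbb E_iz_{ji}^2\le v,\qquad \frac1n\sum_{j\in J}z_{jb}^2\le Cv,\qquad s\,\mathbb E_iz_{ji}h_{ji}\ge(1-\varepsilon)t_* . \tag{10}$$
The off-diagonal entries of $G$ on $J$ are at most $\nu$ in modulus. So (9) also gives, for every probability vector $p$ on $J$,
$$\mathbb E_i\Big(\sum_jp_jz_{ji}\Big)^2\le Cv\Big(\frac1s+\sum_jp_j^2\Big). \tag{11}$$

Suppose that $n'$ rows have $s\,\mathbb E_iz_{ji}h_{j_0i}>\varepsilon t_*$. Take $p$ uniform on them. Cauchy–Schwarz and (11) give $\varepsilon^2\le Csv(1/s+1/n')$, so $n'=O(\ln s)$. We delete these rows from $J$ and still write $n=|J|$.

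*Step 2: one biased term.* Let $i$ be uniform and $x$ an independent standard Gaussian. Using the common tilt, put
$$f_j(i,x)=\chi(z_{ji}\xi(x))+z_{ji}\xi(x).$$
By (5), $f_j\ge0$, its mean $c_j$ lies in $[1,1+Cv]$, and $\mathbb E(f_j-1)^2\le5v$. Define
$$\eta=\frac{\varepsilon}{150},\qquad \gamma_1=\Big(1-\frac\varepsilon2\Big)\frac{\ln s}s,\qquad \gamma_2=\Big(1-\frac\varepsilon2\Big)\frac{\ln m}s,\qquad w_{ji}=\min\{|z_{ji}|,z_{ji}^2\}.$$
We claim that
$$\mathbb E(f_j/c_j)^{1+\eta}\le1+\eta\gamma_2, \tag{12}$$
and that every mixture $f_p=\sum_jp_jf_j/c_j$ satisfies
$$\mathbb Ef_p^{1+\eta}\le1+\min\Big\{\eta\gamma_1,\ C\,\mathbb E_i\Big(\sum_jp_jw_{ji}\Big)^{1+\eta}\Big\}+Cv\Big(\frac1s+\sum_jp_j^{1+\eta}\Big). \tag{13}$$

To see this, consider the convex function $\psi_\eta(f)=[f^{1+\eta}-1-(1+\eta)(f-1)]/\eta$. Both $\psi$ and $\psi_\eta$ are at most $(f-1)^2$. We use four facts.

- (a) $\psi_\eta(f)\le\psi(f)+2\eta(f-1)^2$, because $\psi_\eta''\le(1+\eta)(1/f+\eta)$.
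- (b) $\eta\psi_\eta(1+a)\le a^{1+\eta}$ for $a\ge0$, by differentiation.
- (c) $\frac12[\psi_\eta(b+a)+\psi_\eta(b-a)]\le\psi_\eta(b)+a^2$ for $b\ge\max\{1,|a|\}$. Indeed, the first-order Taylor remainders at $b$ equal $b^{1+\eta}\psi_\eta(1\pm a/b)\le a^2$.
- (d) $\mathbb E(f/\mathbb Ef)^{1+\eta}\le1+\eta\,\mathbb E\psi_\eta(f)$ if $f\ge0$ and $\mathbb Ef\ge1$, by Bernoulli's inequality.

Our choice of $\eta$ ensures $v/2+10\eta v\le\gamma_2$ and $v/(4\kappa)+10\eta v\le\gamma_1$. So (12) follows from (d), (a) and (6).

For (13), write $f_p=\bar f/\mathbb E\bar f$, where $\bar f=\sum_jp_j'f_j$ and $p'$ is the probability vector proportional to $p_j/c_j$. Then $p'_j\le2p_j$. We have $\bar f=\bar\chi+\bar z_i\xi(x)$, where bars denote $p'$-averages and $\bar\chi$ is even in $x$. By (c),
$$\mathbb E\psi_\eta(\bar f)\le\mathbb E\psi_\eta(\bar\chi)+C\,\mathbb E_i\bar z_i^2 .$$
The last term is controlled by (11). Convexity, (a) and (6) give $\mathbb E\psi_\eta(\bar\chi)\le\gamma_1$. Alternatively, (5) gives $0\le\bar\chi-1\le2\max\{|\xi|,\xi^2\}\sum_jp_jw_{ji}$, and (b) applies. Together with (d), this proves (13).

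*Step 3: the bias is undetectable.* Since $s^2/m\to0$, drawing the $i_r$ independently changes probabilities by $o(1)$, and we now do so. Let $P_j$ be the law under which the pairs $(i_r,x_r)$ are independent with density $f_j/c_j$. Put
$$W_j(r)=\frac1n\prod_{k\le r}\frac{f_j(i_k,x_k)}{c_j},\qquad L(r)=\sum_jW_j(r),\qquad L_b(r)=\sum_jw_{jb}W_j(r).$$
Then $L(s)$ is the density of $\frac1n\sum_jP_j$ with respect to the unbiased law. Under the unbiased law, define
$$D_r=\sum_j\mathbb EW_j(r)^{1+\eta},\qquad A_r=\mathbb E_b\,\mathbb EL_b(r)^{1+\eta},\qquad B_r=\mathbb EL(r)^{1+\eta}.$$
By (12), $D_r\le n^{-\eta}e^{\eta\gamma_2r}$. By (10), $A_0\le Cv^{1+\eta}$.

Condition on the first $r$ pairs. Apply the first option in (13) to $p_j=w_{jb}W_j(r)/L_b(r)$, and use $\mathbb E_bw_{jb}^{1+\eta}\le\mathbb E_bz_{jb}^2\le v$. Apply the second option to $p_j=W_j(r)/L(r)$. (A vanishing denominator stays zero and contributes nothing.) This yields
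$$A_{r+1}\le(1+\eta\gamma_1+Cv/s)A_r+Cv^2D_r,$$
$$B_{r+1}\le(1+Cv/s)B_r+CA_r+CvD_r .$$
Since $\gamma_1\le\gamma_2$, for all $r\le s$ we get
$$A_r\le Cv^{1+\eta}e^{\eta\gamma_1s}+Csv^2n^{-\eta}e^{\eta\gamma_2s}.$$
Recall that $sv=O(\ln s)$ and $n\ge m/C$. Both $sA_r$ and $svD_r$ are therefore $O(s^{-\eta\varepsilon/2}\ln^2s)$, and $B_s\le1+o(1)$.

As $\mathbb EL(s)=1$, this says that $\mathbb E\psi_\eta(L(s))\to0$. So $L(s)\to1$ in probability, and $\mathbb E|L(s)-1|=2\mathbb E(1-L(s))_+\to0$. The mixture $\frac1n\sum_jP_j$ is thus within $o(1)$ of the unbiased law in total variation.

*Step 4: the bias creates interference.* Fix $j\in J$ and put $\Delta=h_j-h_{j_0}$. By (5), (10) and the deletion in Step 1, the mean of $Z_j-Z_{j_0}$ under $P_j$ is
$$(s/c_j)\,\mathbb E_iz_{ji}\Delta_i\ge(1-3\varepsilon)t_* .$$
Its variance is at most
$$s\,\mathbb E\big[\Delta_i^2x^2(1+|z_{ji}\xi|)\big]\le\|\Delta\|^2+2\nu\,\|z_j\|\,\|\Delta\|\,\mathbb E x^2|\xi|\le C_0K\delta t_*^2,$$
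with $C_0$ absolute. Choose $\delta$ so that $C_0K\delta/\varepsilon^2\le c/2$. Also $|z_{jj}|\le\sqrt{mv}$, so $P_j(j\in\Lambda)\le(s/m)(1+C\sqrt{mv})\to0$.

By Chebyshev's inequality, the event
$$\{\exists j\notin\Lambda:\ Z_j-Z_{j_0}\ge(1-4\varepsilon)t_*\}$$
has probability at least $1-c/2-o(1)$ under each $P_j$. By Step 3, the same holds under the unbiased law, and by symmetry it holds for the mirror image of the event under $x\mapsto-x$. When both events occur, two off-support values $Z_j$ differ by at least $2(1-4\varepsilon)t_*$. Hence $P(M\ge(1-4\varepsilon)t_*)\ge1-c-o(1)$, a contradiction. ∎

It remains to convert interference into failure.

**Lemma 6.**

1. *If $m-s\to\infty$ and $sM\to\infty$ in probability, then $P_f\to1$.*
2. *Let $s^2/m\to0$ and $st=O(1)$. Suppose that, for each fixed $k$, the model of sparsity $s-k$ has $M\ge t$ whp. Then $P_f\ge(1-o(1))\Pi(t)$.*
3. *If $\mu\to0$, $\lambda t\to\infty$ and $\mathbb Ee^{\lambda M^*}\le e^{(1+o(1))\lambda t}$, then $P_f\le(1+o(1))\Pi(t)$.*

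*Proof of 1.* Fix $k$. Let $T$ index the $k$ smallest $|x_r|$, and let $\theta$ be the next smallest. Then $s\theta$ is bounded in probability. Given $T$, the atoms and the other coefficients, $x_T$ is Gaussian restricted to $[-\theta,\theta]^k$. Every correlation varies by at most $2k\theta$ on this cube.

Whp $\theta\le1$ and $M>2k\theta$ on the whole cube. If the set $S$ of successful $x_T$ is then nonempty, all in-support correlations have constant signs on the cube. So $S$ is defined by linear inequalities and is convex.

Let $\sigma_r$ be the conditional success probability when $x_r$ is set to zero, for $r\in T$. By Prékopa's theorem, the marginal density of $x_r$ on $S$ is log-concave. On at least one side of zero it is therefore bounded by its value at zero, and that side has mass at most $\sigma_r$. Removing these sides leaves a single orthant, so
$$P(S)\le2^{-k}+\sum_{r\in T}\sigma_r .$$
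When $x_r=0$, the signal does not depend on $i_r$, which is uniform among $m-s+1$ atoms and must strictly beat all the others. Thus $\mathbb E\sigma_r\le1/(m-s+1)$. Let $s\to\infty$ and then $k\to\infty$.

*Proof of 2.* If a fixed fraction of the $\mu_i$ stays bounded away from zero, Lemma 3 gives $P(M\le1)\to0$ and part 1 applies. So assume that $\mu_i=o(1)$ uniformly, outside a set of $o(m)$ atoms.

Let $T=\{r:|x_r|\le2t\}$, and condition on $T$ with $|T|=k\ge1$ fixed. Let $y'$ be the sum of the other terms. It follows the model of sparsity $s-k$, conditioned on an event of probability bounded below. So whp its largest off-support correlation $M'$ is at least $t$. Whp the atoms $i_r$, $r\in T$, differ from a chosen maximizer and have $\mu_{i_r}=o(1)$.

Put $\zeta_r=\langle\varphi_{i_r},y'\rangle$, so that $|\zeta_r|\le M'$. Failure occurs if $|x_r+\zeta_r|\le M'-o(t)$ for some $r\in T$. The interval $\{x:|x+\zeta_r|\le M'\}$ contains zero and has length at least $2t$. It therefore covers at least half of $[-2t,2t]$, on which the $x_r$ are independent and asymptotically uniform. The conditional failure probability is thus at least $1-2^{-k}-o(1)$. Since $|T|$ is bounded in probability given $T\ne\emptyset$,
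$$P_f\ge(1-o(1))\big(1-\mathbb E2^{-|T|}\big)=(1-o(1))\Pi(t).$$

*Proof of 3.* The hypothesis gives $M^*\le(1+o(1))t$, both in mean and whp. The case $st\to\infty$ is trivial.

Suppose $st\to0$. Let $M'$ be $M^*$ with the $r$-th term removed, so that $\mathbb EM'\le\mathbb EM^*$ by Jensen's inequality. We have $|Z_{i_r}|\le M'$ and $M\le M'+\mu|x_r|$. So $|x_r+Z_{i_r}|\le M$ forces
$$|x_r+Z_{i_r}|\le M'(1+\mu)/(1-\mu).$$
As $x_r$ is independent of $(Z_{i_r},M')$, this has probability at most $(1+o(1))\sqrt{2/\pi}\,t$. Sum over $r$.

Suppose finally that $st$ has a finite positive limit. Take $T=\{r:|x_r|\le3t\}$ and define $\zeta_r$ as above. Outside an event of probability $o(1)$, failure requires $|x_r+\zeta_r|\le(1+o(1))t$ for some $r\in T$. These events are conditionally independent, each with probability at most $1/3+o(1)$. So $1-P_f\ge\mathbb E(2/3)^{|T|}-o(1)=1-\Pi(t)-o(1)$. ∎

*Proof of Theorem 2.* Suppose first that $s^3\le d$, and apply Proposition 5. If $st_*\to\infty$, use part 1 of Lemma 6. If $st_*$ is bounded, use part 2 with $t=(1-\varepsilon)t_*$, together with $\Pi((1-\varepsilon)t_*)\ge(1-\varepsilon)\Pi(t_*)$.

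If $s^3>d$, put $s_0=\lfloor d^{1/3}\rfloor$. Condition on the last $s-s_0$ terms and delete their atoms, which leaves at least $3d/2$ atoms. By Anderson's inequality, the shift caused by these terms cannot increase $P(M\le t)$ for any $t$. Proposition 5 holds uniformly over the remaining dictionary, so whp $M$ is at least of order $\sqrt{s_0\ln s_0/d}$. Hence $sM\to\infty$, and part 1 gives $P_f\to1$. ∎

## 5. OPTIMAL DICTIONARIES AND ANALYSIS

We begin with the dictionaries that the average coherence recommends.

**Theorem 7.** *Let $m\ge2d$, $s^3\le d$ and $s\to\infty$. Let $\Phi$ be a unit-norm tight frame with $\mu^2=o(s/(d\ln m))$. Then $\rho^2(s)\sim s\omega^2$, which is asymptotically the smallest possible value. Moreover, for every fixed $K_1>0$,*
$$(1-o(1))\,\Pi\big(\omega\sqrt{s\min\{2\ln m,K_1\ln s\}}\big)\le P_f\le(1+o(1))\,\Pi\big(\omega\sqrt{2s\ln m}\big).$$

*Proof.* For any dictionary, replace the maximum in (2) by an average. The Welch bound then gives $\rho^2(s)\ge s\omega^2$.

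A tight frame has $\mathbb E_ih_{ji}^2=\omega^2$ for every $j$. Whenever $\theta>0$ and $\theta\mu^2\to0$, Hoeffding's comparison gives
$$\mathbb E\exp\Big(\theta\sum_{i\in\Lambda}h_{ji}^2\Big)\le\exp\big((1+o(1))\theta s\omega^2\big).$$
Choosing $\ln m/(s\omega^2)\ll\theta\ll\mu^{-2}$ and summing over $j$ yields $\rho^2(s)\le(1+o(1))s\omega^2$. Choosing $\theta=\lambda^2/2=\ln m/(s\omega^2)$ yields $\mathbb Ee^{\lambda M^*}\le m^{2+o(1)}$. Part 3 of Lemma 6 now gives the upper bound.

For the lower bound, repeat the proofs of Proposition 5 and Theorem 2 with $\ell=\min\{2\ln m,K_1\ln s\}$. Here $g=H$ and $z_{ji}=h_{ji}\sqrt v/\omega=o(1)$. By (7) and (8), the first tilt has total cost at most $v/2$ and even cost $o(v)$ on every row. So (12) and (13) hold for a sufficiently small fixed $\eta$. The other steps use only $\ell\asymp\ln s$. ∎

To remove $\ln m$, we arrange for large groups of atoms to share a single bound on their interference.

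**Theorem 8.** *Let $s\to\infty$ and $s\le d/2$.*

1. *If $R=m/d$ is an integer with $2\le R\le\sqrt{d/s}$, then $P_f^{\rm opt}\sim\Pi(t_*)$.*
2. *If $2d\le m\le d^\alpha$ for a fixed $\alpha$, then $P_f^{\rm opt}\asymp\min\{1,\sqrt{s^3\ln s/d}\}$, with constants depending only on $\alpha$.*

*Proof.* The lower bounds are Theorem 2. The upper bounds are trivial when $s^3>d$, so let $s^3\le d$.

For part 1, suppose first that $m\le s^{2\kappa}$. A union of $R$ independent, uniformly random orthonormal bases has $\mu^2=O(\ln m/d)$ whp, so Theorem 7 applies.

Now suppose that $m>s^{2\kappa}$. By the prime number theorem for progressions, there is a prime $q\equiv3\pmod4$ with
$$k:=q^2\sim\frac{\ln s}{\kappa u^2s\omega^2}. \tag{14}$$
Take $N=\lfloor d/k\rfloor\asymp s/\ln s$ disjoint blocks of coordinates, and identify each with the plane $\mathbb F_q^2$.

Paley's Hadamard matrix [19] supplies $q$ vectors in $\{\pm1\}^q$ with pairwise inner products $-1$. Place them, normalized, on every line of a given slope. This produces a *class* of $k$ atoms. Lines of different slopes meet in exactly one point. So in any union of classes, all inner products between distinct atoms lie in $\{0,\pm1/q\}$. There are enough slopes for what follows, since $R=o(q)$.

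We choose the classes, together with a family of sets $U$ of atoms such that each row of $H$ is supported in one of them.

- If $R\to\infty$, use $\lceil m/(Nk)\rceil\sim R$ classes per block. Each $U$ consists of the atoms of one block.
- If $R$ is fixed, use $R$ classes per block and one extra class in $R$ of the blocks. Split each class into $\lceil\ln s\rceil$ bundles of lines, each holding $o(k)$ atoms. Each $U$ consists of one bundle and all the other classes of its block.

Both choices give at least $m$ atoms, and we discard the surplus. There are at most $s^{1+o(1)}$ sets of size at most $(1+o(1))(R-1)k$. The remaining sets number $s^{o(1)}$ and are at most twice as large.

Let $S_U=\sum_{r:\,i_r\in U}|x_r|$. Then $qM^*\le\max_US_U$. By (4) and Hoeffding's comparison,
$$\mathbb Ee^{uS_U}\le\exp\big(s\kappa u^2|U|/m\big).$$
By (14), this is at most $s^{1+o(1)}$ for the first kind of set and $s^{2+o(1)}$ for the second. With $\lambda=uq$ we conclude that
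$$\mathbb Ee^{\lambda M^*}\le s^{2+o(1)},\qquad \lambda t_*\sim2\ln s .$$
Part 3 of Lemma 6 proves part 1.

For part 2, keep (14) and the same blocks. For $r<q$, DeVore [20] constructs $q^{r+1}$ unit vectors in $\mathbb R^{q^2}$ with coherence at most $r/q$. Take $r=\lceil3\alpha\rceil$, put $\lceil m/N\rceil$ of these vectors in each block, and discard the surplus. The same computation, with $\lambda=uq/r$, gives $\mathbb Ee^{\lambda M^*}\le s^{O(1)}$. So part 3 of Lemma 6 applies with $t=O(\sqrt{s\ln s/d})$. ∎

**The cubic law.** For $2d\le m\le d^{O(1)}$ and $s\le d/2$, Theorem 2 shows that every dictionary fails whp once $s^3\gg d/\ln m$. At the critical scale we obtain the exact limit. Let $m=d^{\alpha+o(1)}$ be a multiple of $d$ with $1<\alpha<4/3$, and let $s^3\ln d/d\to b\in(0,\infty)$. Then
$$P_f^{\rm opt}\longrightarrow1-\exp\Big(-\sqrt{\tfrac{4b}\pi\min\{\alpha,\ 2\kappa/3\}}\Big).$$
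The frames of Theorem 7 obey the same formula with $\alpha$ in place of the minimum. They cease to be optimal at $\alpha=2\kappa/3\approx1.183$. From there up to $\alpha=4/3$, additional atoms do not change the optimal limit.

**The DCT–Delta dictionary.** This example from [1] is a tight frame with $m=2d$ and $\mu^2\le2/d$. Its average coherence is asymptotically minimal for $\ln d\ll s\le d^{1/3}$. Nevertheless, for $s=d^{\sigma+o(1)}$ with $0<\sigma<1/3$, Theorems 7 and 8 give
$$P_f/P_f^{\rm opt}\longrightarrow\max\{1,\ (2\kappa\sigma)^{-1/2}\}.$$
So it is asymptotically optimal exactly when $\sigma\ge1/(2\kappa)\approx0.282$. For $\ln d\ll s=d^{o(1)}$ the ratio tends to infinity. The block dictionaries that beat it are more coherent by a factor of order $\sqrt{s/\ln s}$.

## 6. CONCLUSION AND FUTURE PLANS

We have proved an asymptotic lower bound on the failure probability of Thresholding for every real dictionary with $m\ge2d$ and $s\le d/2$. It is exact for integer redundancies up to $\sqrt{d/s}$, and has the right order for all polynomial sizes. For these sizes the sparsity law of [1] can be improved only by constants. The failure probability, in contrast, can be improved by an unbounded factor over incoherent tight frames.

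The exact constant remains open for larger redundancies and for bounded non-integer ones, and so does the order for superpolynomial $m$. It would also be interesting to know whether the two phases persist when several channels share a support.
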